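# The Area Under the ROC Curve of the Best Clustering: A Sharp Law in the Dimension and the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the Curve for Clustering (AUCC), an affine function of Baker and Hubert's Gamma, averages 0.5 over random partitions with any number of clusters. This has been taken to justify comparing its values across numbers of clusters. In this work we determine what happens when the partition is selected rather than drawn at random. We prove that *every* set of more than $k$ points in $\mathbb R^d$ has a partition into at most $k$ clusters with

$$\mathrm{AUCC}\ \ge\ 1-\tfrac12\exp\!\big(-(1-o(1))\ln^2k/d\big),$$

provided that $\ln d\ll\ln k\ll d$. The constant in the exponent is optimal. It is attained by uniform noise on a sphere, whose best AUCC is $\Phi(\sqrt2\ln k/\sqrt d)+o(1)$, where $\Phi$ is the standard normal distribution function. For $\ln k\gg d$, the optimal guarantee is $1-k^{-1/2+o(1)}$. Thus a nearly perfect score is available on all datasets exactly when $\ln k/\sqrt d\to\infty$. We also obtain a sharp threshold for agreement with external evaluation. In a model of two clusters at distance $\Delta$, the Adjusted Rand Index of the AUCC-optimal partition jumps from 0 to 1 at $\Delta^2=4\ln k$.

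## 1 Introduction

Jaskowiak, Costa and Campello (2022) proposed evaluating a partition by a ROC analysis of its pairs of objects. The resulting measure, AUCC, is the probability that a pair from the same cluster is closer than a pair from different clusters. They showed that it equals $(1+\gamma)/2$, where $\gamma$ is the Gamma Index of Baker and Hubert (1975), which led the comparison of 30 criteria by Milligan (1981). They also proved that a random partition has expected AUCC 0.5, whatever the number and sizes of its clusters, and concluded that the criterion is not biased by these quantities.

In practice, partitions are fitted to the data, typically with up to $k=\lceil\sqrt n\,\rceil$ clusters for $n$ objects, and the highest score is retained. To interpret that score, one needs to know how much of it is available merely because $k$ clusters are allowed. We answer this question for Euclidean data.

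Our main result is a guarantee that makes no assumption about the distribution of the data. It is governed by the parameter

$$\alpha=\frac{\ln k}{\sqrt d}.$$

When $\ln d\ll\ln k\ll d$, every dataset has a partition with $1-\mathrm{AUCC}\le\frac12e^{-(1-o(1))\alpha^2}$ (Theorem 1). On a uniform sample from a sphere, the smallest value of $1-\mathrm{AUCC}$ is $\frac12\operatorname{erfc}(\alpha)+o(1)$, and it is $e^{-(1+o(1))\alpha^2}$ when $\alpha\to\infty$ (Theorem 2). On the exponential scale, therefore, no dataset is harder to cluster than spherical noise. We also determine the worst-case exponent in low dimension (Theorem 3). With the customary range $k=\lceil\sqrt n\,\rceil$, it follows that every dataset of dimension $d=o(\ln^2n)$ has a partition with AUCC tending to 1.

These high scores compete with those of real clusters. For two groups separated by a gap of width $\Delta$, with spherical noise in the other coordinates, maximizing AUCC recovers the groups above $\Delta^2=4\ln k$ and shatters them below it (Theorem 4).

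Section 2 discusses earlier work. Section 3 proves the guarantee for arbitrary data. Section 4 proves its optimality and the recovery threshold. Section 5 concludes with the questions that remain open.

## 2 Baselines for Performance Evaluation in Cluster Analysis

The known value for chance is regarded as a distinctive feature of AUCC among relative validity criteria (Yerbury et al., 2024). Jaskowiak et al. (2022) observed in examples that it penalizes too few clusters more than too many. Hennig (2017) argued that completely random partitions are too weak a reference for calibrating validity criteria. Other approaches cluster simulated homogeneous data (Tibshirani et al., 2001), or optimize a criterion numerically and inspect the outcome (Gagolewski et al., 2021). We know of no earlier bound on the best attainable AUCC or Gamma in terms of $d$ and $k$.

The closest mathematical results come from other fields. The scale $e^{\sqrt d}$ appears in Lovett's (2016) work on Boolean matrices of rank $d$. Barak et al. (2017) showed that any matrix of rank $d$ has a principal submatrix, of relative size $\exp(-\tilde O(\sqrt d))$, that is close to rank one in Frobenius norm. This does not control the *order* of the entries. Indeed, a high-dimensional distance matrix is often close to constant to begin with.

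Our partitions use ideas from locality-sensitive hashing: random caps (Karger et al., 1998), correlated sampling (Kleinberg and Tardos, 2002), and filters (Becker et al., 2016). Cutting the data coarsely and then hashing each piece around its own center is due to Andoni et al. (2014). Andoni and Razenshteyn (2015) gained the optimal factor of two in the hashing exponent by reducing arbitrary data to nearly spherical data. Those results separate two prescribed distances with a fixed ratio. AUCC instead depends on the ranks of distances that may all agree to within a factor $1+O(d^{-1/2})$. We control these ranks by maintaining a lower bound on the variance of the distances throughout a continuous family of filters.

## 3 The Area Under the Curve of the Best Partition

A *dataset* is a set $\mathbf X$ of $n$ distinct points in $\mathbb R^d$, with Euclidean distance. For a partition $\mathcal C$, let $\operatorname{err}(\mathcal C)=1-\mathrm{AUCC}(\mathcal C)$. This is the probability that a uniformly chosen within-cluster pair of distinct objects is farther apart than an independently chosen between-cluster pair. Such a comparison is called *discordant*, and ties count one half. For $2\le k<n$, define

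$$\mathcal E(\mathbf X,k)=\min_{2\le|\mathcal C|\le k}\operatorname{err}(\mathcal C),\qquad \mathcal E^*(d,k)=\sup_{\mathbf X\subset\mathbb R^d,\ |\mathbf X|>k}\mathcal E(\mathbf X,k).$$

The expected value theorem of Jaskowiak et al. (2022) gives $\mathcal E(\mathbf X,k)\le\frac12$.

Throughout, $L=\ln k$ and $\alpha=L/\sqrt d$. Limits are taken as $k\to\infty$, with $d$ and $n$ allowed to depend on $k$, and $a\ll b$ means $a=o(b)$. The main regime is

$$\ln d\ll\ln k\ll d.\tag{R}$$

In this regime, both $d$ and $e^{\alpha^2}$ are $k^{o(1)}$.

**Theorem 1.** *(a) Under (R),*

$$\mathcal E^*(d,k)\le\tfrac12\exp\!\big(-(1-o(1))\alpha^2\big).$$

*(b) For all $d\ge1$ and $k\ge2$,*

$$\mathcal E^*(d,k)\le70\,(1+\sqrt L)\,\cosh\!\Big(\frac{L}{4d}\Big)^{-2d}.$$

We first fix notation. Let $\mu$ be the uniform probability measure on $\mathbf X$. The symbols $\mathbb P$ and $\mathbb E$ refer to independent $x,y\sim\mu$, and $D=\|x-y\|^2$. The normalized rank of a squared distance $t$ is

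$$F(t)=\mathbb P(D<t)+\tfrac12\mathbb P(D=t).$$

We abbreviate $F(D)$ to $F$, so that $\mathbb EF=\frac12$.

Let $\mathcal C^p(x,y)$ indicate that $x$ and $y$ share a cluster, including when $x=y$. Put $W=\mathbb E\,\mathcal C^p=\sum_{C\in\mathcal C}\mu(C)^2$, which is at least $1/|\mathcal C|$. The total mass of discordant comparisons is

$$s(\mathcal C):=\big(W-\tfrac1n\big)(1-W)\operatorname{err}(\mathcal C)=\mathbb E[\mathcal C^pF]-\tfrac12W^2.\tag1$$

Indeed, $\mathbb E[\mathcal C^pF]$ compares within-cluster pairs with all pairs. Their comparisons with each other contribute $W^2/2$. A pair $(x,x)$ is never discordant or tied with a between-cluster pair.

### 3.1 From Filters to Partitions

A *filter* consists of a $\sigma$-finite measure $\tau$ and measurable functions $a(x,\cdot)$ with values in $[0,1]$, such that $\int a(x,u)\,\tau(du)\le1$ for every object $x$. Its *kernel* is

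$$K(x,y)=\int a(x,u)\,a(y,u)\,\tau(du).$$

A product of two filter kernels is a filter kernel, by taking the product measure.

**Lemma 1.** *Let $\varepsilon=\mathcal E(\mathbf X,k)$. For every filter kernel $K$ and every $\theta>0$,*

$$e^{-2\theta}\,\varepsilon\,\mathbb EK\ \le\ \mathbb E[KF]+\frac6{\theta k}.$$

*Proof.* Let $\mathcal S$ be a family of disjoint subsets of $\mathbf X$, and let $\mathcal S^p$ indicate membership in a common subset. We claim that

$$\mathbb E[\mathcal S^p(\varepsilon-F)]\le5/k.\tag2$$

Suppose not. Delete the subsets of mass less than $2/k$. This lowers the left side by at most $2\varepsilon/k\le1/k$ and leaves at most $\lfloor k/2\rfloor$ subsets. Divide the uncovered objects into at most $\lceil k/2\rceil$ groups of at most $\lceil2n/k\rceil\le3n/k$ objects. Adding these groups lowers the left side by at most $3/k$.

We obtain a partition $\mathcal C$ with at most $k$ clusters and $\mathbb E[\mathcal C^p(\varepsilon-F)]>1/n$. It has at least two clusters, because $\varepsilon\le\frac12=\mathbb EF$. By (1),

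$$s(\mathcal C)<\varepsilon W-\tfrac12W^2-\tfrac1n\le\varepsilon\big(W-\tfrac1n\big)(1-W).$$

Hence $\operatorname{err}(\mathcal C)<\varepsilon$, a contradiction. This proves (2).

Now draw a Poisson process of intensity $\theta\tau$. Let each object $x$ accept each of its points $u$ independently with probability $a(x,u)$. Assign to $u$ the objects that accept $u$ and no other point. These subsets are disjoint. Two distinct objects share a subset with probability

$$\theta K(x,y)\exp\Big(-\theta\int\big[a(x,u)+a(y,u)-a(x,u)a(y,u)\big]\tau(du)\Big),$$

which lies between $e^{-2\theta}\theta K(x,y)$ and $\theta K(x,y)$. The lower bound also holds when $x=y$, and these pairs have total mass $1/n$. Averaging (2) gives $e^{-2\theta}\theta\varepsilon\,\mathbb EK\le\theta\,\mathbb E[KF]+1/n+5/k$. ∎

Our basic filter is the following. Let $\varphi$ be the density of $N(0,I_d/(8\lambda))$, let $\tau$ be Lebesgue measure on $\mathbb R^d\times(0,\infty)$, and put $a(x,(z,v))=\mathbf 1\{v\le\varphi(z-x)\}$. Its kernel is

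$$G_\lambda(x,y)=\int\min\{\varphi(z-x),\varphi(z-y)\}\,dz=\operatorname{erfc}\big(\sqrt{\lambda D}\big).$$

The usual Gaussian tail bounds give

$$\frac{e^{-\lambda D}}{2(1+\sqrt{\lambda D})}\le G_\lambda\le e^{-\lambda D}.\tag3$$

We need two more elementary facts. The first rests on the trace inequality behind the bound of Welch (1974), and is the only place where the dimension enters Theorem 1. The second is the Bhattacharyya bound for an area under a ROC curve (see Shapiro, 1999).

**Lemma 2.** *If $x,y\in\mathbb R^d$ are bounded and conditionally i.i.d. given some random variable, then $D=\|x-y\|^2$ satisfies $\operatorname{Var}D\ge(ED)^2/d$.*

*Proof.* First let $x,y$ be i.i.d. with covariance $\Sigma$, and translate them to have mean zero. Then $\langle x,y\rangle$ has mean zero and is uncorrelated with $\|x\|^2+\|y\|^2$. Consequently,

$$ED^2\ge(2\operatorname{tr}\Sigma)^2+4\operatorname{tr}(\Sigma^2)\ge(1+1/d)(ED)^2.$$

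By Jensen's inequality, the inequality between the outer terms passes to mixtures. ∎

Lemma 2 applies to the law proportional to $K\,d\mu\,d\mu$ for any filter kernel $K$, by conditioning on $u$. It also applies to the weight $e^{-\lambda D}$, which is proportional to $\int e^{-2\lambda\|x-z\|^2}e^{-2\lambda\|y-z\|^2}dz$.

**Lemma 3.** *Let $m$ be a finite measure on $[0,\infty)$, and let $F_m(t)=m([0,t))+\frac12m(\{t\})$. For $\lambda\ge0$,*

$$\int e^{-\lambda t}F_m(t)\,m(dt)\le\frac12\Big(\int e^{-\lambda t/2}\,m(dt)\Big)^2.$$

*Proof.* The left side is a double integral over $t'\le t$, with the diagonal counted one half. On this region, $e^{-\lambda t}\le e^{-\lambda(t+t')/2}$. The latter function is symmetric in $t$ and $t'$. ∎

### 3.2 A Bound for Every Dimension

*Proof of Theorem 1(b).* Let $Z(\lambda)=\mathbb Ee^{-\lambda D}$. Under the law $P_\lambda$ proportional to $e^{-\lambda D}d\mu\,d\mu$, the mean and variance of $D$ are $-(\ln Z)'$ and $(\ln Z)''$. Lemma 2 gives $(\ln Z)''\ge((\ln Z)')^2/d$. Equivalently, $Z^{-1/d}$ is concave.

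Since $Z$ decreases from 1 to $1/n$, we can choose $\lambda$ with $Z(\lambda)=k^{-1/2}$. Concavity gives $Z(\lambda/2)^{-1/d}\ge\frac12(1+Z(\lambda)^{-1/d})$, that is,

$$Z(\lambda/2)^2\le\Gamma\,Z(\lambda),\qquad\text{where }\Gamma=\cosh(L/4d)^{-2d}\ge k^{-1/2}.$$

By (3) and Lemma 3, $\mathbb E[G_\lambda F]\le\frac12\Gamma k^{-1/2}$.

Under $P_\lambda$, the mean of $e^{\lambda D}$ is $\sqrt k$, so the mean of $\lambda D$ is at most $L/2$. The function $z\mapsto1/(1+\sqrt z)$ is convex and decreasing. Hence (3) gives $\mathbb EG_\lambda\ge k^{-1/2}/(2+2\sqrt L)$. Lemma 1 with $\theta=\frac12$ now yields

$$\mathcal E(\mathbf X,k)\le2e\,(1+\sqrt L)\big(\tfrac12\Gamma+12k^{-1/2}\big)\le25e\,(1+\sqrt L)\,\Gamma.\qquad∎$$

### 3.3 The Optimal Exponent

To obtain the optimal constant, the filter must adapt to the data. We show that if a dataset has no exceptionally good partition, then the cells of a coarse filter are almost spheres on which almost all pairs are nearly orthogonal. A second filter, centered in each cell, exploits this shape.

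*Proof of Theorem 1(a).* Consider any sequence of datasets, and let $\varepsilon=\mathcal E(\mathbf X,k)$. We may assume that $\varepsilon\ge\frac12e^{-\alpha^2}=k^{-o(1)}$. Fix $0<\delta<1/100$. It suffices to prove that $\varepsilon\le\frac12e^{-(1-36\delta)\alpha^2}$ for large $k$. Below, $c>0$ depends only on $\delta$ and may change from line to line. All $o(1)$ terms are uniform over the kernels considered.

**Step 1: Short distances are rare in every heavy filter.** Let $t_0$ be the least value with $\mathbb P(D\le t_0)\ge\varepsilon/10$. It is positive, since $\mathbb P(D=0)<1/k$. Rescale the data so that $t_0=2$. Then $\mathbb P(D\le2)\ge k^{-o(1)}$, and $F\le\varepsilon/10$ on $\{D<2\}$. Lemma 1 with $\theta=\frac12$ shows that every filter kernel satisfies

$$\mathbb EK\le k^{o(1)}\big(\mathbb E[K\mathbf 1_{D\ge2}]+1/k\big).\tag4$$

Apply (4) to $KG_{\delta L}$ and use (3). This gives

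$$k^{-\delta(2-\delta)}\,\mathbb E[K\mathbf 1_{D\le2-\delta}]\le k^{o(1)}\big(k^{-2\delta}\,\mathbb EK+1/k\big).$$

Therefore

$$\mathbb EK\ge k^{2\delta-1}\quad\Longrightarrow\quad\mathbb E[K\mathbf 1_{D\le2-\delta}]\le k^{-\delta^2+o(1)}\,\mathbb EK.\tag5$$

**Step 2: Coarse cells are almost spheres.** Let $(a_0,\tau_0)$ be the filter defining $G_{\delta L}$, and put $w=\mathbb EG_{\delta L}$. By (3), the pairs with $D\le2$ contribute at least $k^{-2\delta-o(1)}$ to $w$. By (4), $w\le k^{-2\delta+o(1)}$. Thus $w=k^{-2\delta+o(1)}$.

Define a probability law on triples by

$$Q(du,dx,dy)=w^{-1}a_0(x,u)\,a_0(y,u)\,\tau_0(du)\,\mu(dx)\,\mu(dy).$$

Given $u$, the objects $x,y$ are independent and uniform on the cell $\{x:a_0(x,u)=1\}$. The estimates for $w$, together with (5) and (3), give

$$Q(D\le2)\ge k^{-o(1)},\qquad Q(D\le2-\delta)\le k^{-c},$$

$$E_Q[D\mathbf 1_{D\ge2+\delta}]\le3k^{-\delta(2+\delta)}/w\le k^{-c}.$$

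In particular, $R=\max\{|D-2|-\delta,0\}$ satisfies $E_QR\le k^{-c}$.

Let $\tilde x$ be $x$ minus the centroid of the cell $u$. The identity $\|\tilde x\|^2=E_Q[D\mid u,x]-\frac12E_Q[D\mid u]$ implies

$$\big|\|\tilde x\|^2-1\big|\le\tfrac32\delta+E_Q[R\mid u,x]+\tfrac12E_Q[R\mid u].$$

Call $x$ *regular* in $u$ if $|\|\tilde x\|^2-1|\le2\delta$. Let $A$ be the event that $x$ and $y$ are both regular and $D>2-\delta$. By Markov's inequality, $Q(A)\ge1-k^{-c}$. Hence, for all $\lambda\ge0$,

$$Y(\lambda):=E_Q[e^{-\lambda D}\mathbf 1_A]\ge k^{-o(1)}e^{-2\lambda}.\tag6$$

**Step 3: A filter centered in each cell.** Let $0\le\lambda\le\Lambda:=(1-17\delta)L$. For a standard Gaussian vector $g\in\mathbb R^d$, put

$$V_x=\sqrt{2\lambda}\,\langle g,\tilde x\rangle-2\lambda\|\tilde x\|^2-6\delta L,$$

$$a_\lambda(x,(u,g))=a_0(x,u)\,\mathbf 1\{x\text{ is regular in }u\}\,e^{V_x}\,\mathbf 1\{V_x\le0\}.$$

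For regular $x$, we have $E_ge^{V_x}=e^{-\lambda\|\tilde x\|^2-6\delta L}\le e^{-\lambda}$. Thus $a_\lambda$ is a filter with respect to the measure $e^{\lambda}\,\tau_0\otimes N(0,I_d)$. Let $K_\lambda$ be its kernel.

The parallelogram law gives $E_ge^{V_x+V_y}=k^{-12\delta}e^{-\lambda D}$. Weighting by $e^{V_x+V_y}$ moves the mean of $g$ to $\sqrt{2\lambda}(\tilde x+\tilde y)$. Under this weighting, $V_x$ is normal with mean $2\lambda\langle\tilde x,\tilde y\rangle-6\delta L$ and variance $2\lambda\|\tilde x\|^2$. On $A$,

$$2\langle\tilde x,\tilde y\rangle=\|\tilde x\|^2+\|\tilde y\|^2-D\le5\delta,$$

so this mean is at most $-\delta L$ and this variance is at most $3L$. The event $V_x>0$ therefore has weighted probability at most $k^{-\delta^2/6}$, and the same holds for $V_y$. It follows that, for every function $\psi$,

$$\mathbb E[K_\lambda\psi(D)]=w\,e^{\lambda}k^{-12\delta}\,E_Q\big[\chi_\lambda\,e^{-\lambda D}\psi(D)\big].\tag7$$

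Here $\chi_\lambda(u,x,y)\in[0,1]$ vanishes unless both objects are regular, and $\chi_\lambda\ge1-k^{-c}$ on $A$. By (6) and (7),

$$\mathbb EK_\lambda\ge k^{-14\delta-o(1)}e^{-\lambda}\ge k^{2\delta-1}.\tag8$$

We can now apply (5) to $K_\lambda$. Outside $A$, the factor $\chi_\lambda$ is nonzero only if $D\le2-\delta$. Thus the complement of $A$ carries at most a fraction $k^{-c}$ of the total weight in (7). Consequently, the following two laws of $D$ are within $k^{-c}$ in total variation:

- $\pi'_\lambda$, obtained by normalizing $K_\lambda\,d\mu\,d\mu$;
- $\pi_\lambda$, obtained by normalizing $e^{-\lambda D}\mathbf 1_A\,dQ$.

Both are supported in $[0,5]$, because they involve only regular objects.

**Step 4: Integrating the variance.** Lemma 2 applies to $\pi'_\lambda$. The law $\pi_\lambda$ has mean at least $2-\delta$ and variance $(\ln Y)''(\lambda)$. Since $k^{-c}\ll1/d$,

$$(\ln Y)''(\lambda)\ge\frac{(2-\delta)^2}d-k^{-c}\ge\frac{4(1-\delta)}d\qquad(0\le\lambda\le\Lambda).$$

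Taking the second difference at $0,\Lambda/2,\Lambda$, and using $Y(0)\le1$, we obtain

$$\frac{Y(\Lambda/2)^2}{Y(\Lambda)}\le e^{-(1-\delta)\Lambda^2/d}\le e^{-(1-35\delta)\alpha^2}.$$

Because $G_{\delta L}$ decreases with $D$, the variable $D$ is stochastically smaller under $Q$ than under $\mathbb P$. Hence $F\le F_m+k^{-c}$, where $m$ is the distribution of $D$ under the measure $\mathbf 1_A\,dQ$. Replacing $\pi'_\Lambda$ by $\pi_\Lambda$ and applying Lemma 3 gives

$$\frac{\mathbb E[K_\Lambda F]}{\mathbb EK_\Lambda}\le\frac{Y(\Lambda/2)^2}{2Y(\Lambda)}+k^{-c}.$$

Finally, Lemma 1 with $\theta=k^{-\delta}$, together with (8), gives

$$\varepsilon\le\tfrac12e^{-(1-35\delta)\alpha^2}+k^{-c}\le\tfrac12e^{-(1-36\delta)\alpha^2}.$$

The last inequality holds because the two exponential terms differ by at least $\frac12\delta\alpha^2e^{-\alpha^2}=k^{-o(1)}$. ∎

**Cluster Balance:** Theorem 1 must allow clusters of unequal sizes. For the points $3,3^2,\dots,3^n$ on a line, a pair with indices $i\ne j$ has $F\ge((i-1)/n)^2$. If there are $k$ clusters of equal size, the first object of a within-cluster pair is uniform. Then (1) gives $\mathrm{AUCC}\le\frac23+\frac1{2k}+o(1)$ as $n\to\infty$.

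## 4 Evaluation on Reference Data

### 4.1 Value for Noise

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$.

**Theorem 2.** *Assume (R), fix $b>0$, and let $\mathbf X$ consist of $n\ge k^{1+b}$ independent draws from $\sigma$. With probability tending to one,*

$$\mathcal E(\mathbf X,k)=\tfrac12\operatorname{erfc}(\alpha)+o(1).$$

*If $\alpha\to\infty$, then moreover $\mathcal E(\mathbf X,k)=\exp(-(1+o(1))\alpha^2)$.*

For $k=\lceil\sqrt n\,\rceil$, the best AUCC on noise is therefore $\Phi(\ln n/\sqrt{2d})+o(1)$.

Let $F_\sigma$ be the distribution function of $D$ under $\sigma\otimes\sigma$. Let $h(p)$ be the mean of $F_\sigma(D)$ for two independent uniform points in a cap of measure $p$. We use two published results.

- *Spherical rearrangement* (Baernstein and Taylor, 1976). Among sets $B,B'$ of given measures, the integral over $B\times B'$ of a bounded nondecreasing function of $\langle x,y\rangle$ is largest for concentric caps. In particular, if $\sigma(B)=\sigma(B')=p$, the average of $F_\sigma(D)$ over $B\times B'$ is at least $h(p)$.
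- *The Vapnik–Chervonenkis inequalities* (see Boucheron et al., 2005). Let $P_n$ be the empirical measure of $n$ independent draws from $P$. There is an absolute constant $C$ such that, with probability at least $1-1/n$, all sets $B$ in a given class of VC dimension $v$ satisfy

$$|P_n(B)-P(B)|\le C\sqrt{v\ln n/n},\qquad P_n(B)\le2P(B)+Cv\ln n/n.\tag9$$

In the setting of Theorem 2, (9) implies that, with probability tending to one,

$$|\mu(B)-\sigma(B)|\le k^{-1/2}\quad\text{for every cap }B.\tag{10}$$

In particular, $|F-F_\sigma|\le k^{-1/2}$ everywhere.

Let $T=\sqrt d\,\langle x,y\rangle$ for independent $x,y\sim\sigma$. Its density is proportional to $(1-t^2/d)^{(d-3)/2}$. Hence $T$ converges in law to $N(0,1)$ and satisfies the standard estimates

$$Ee^{tT}\le e^{t^2/2}\ \text{ for all }t,\qquad P(T>t)=e^{-(1+o(1))t^2/2}\ \text{ for }1\ll t\ll\sqrt d.\tag{11}$$

**Lemma 4.** *Let $d\to\infty$, $0\le\ell\ll d$, and $\beta=\ell/\sqrt d$. If $\beta$ is bounded, then $h(e^{-\ell})=\frac12\operatorname{erfc}(\beta)+o(1)$. If $\beta\to\infty$, then $h(e^{-\ell})\ge e^{-(1+o(1))\beta^2}$.*

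*Proof.* Let $x,y$ be uniform in the cap of measure $e^{-\ell}$ around the first axis. If $\ell\to\infty$, then (11) gives $\sqrt d\,x_1=(1+o_P(1))\sqrt{2\ell}$. If $\ell$ is bounded, then $\sqrt d\,x_1=O_P(1)$. Separating the first coordinate, we get

$$\sqrt d\,\langle x,y\rangle=2\beta+o_P(1+\beta)+(1+o_P(1))\,T'.$$

Here $T'$ is the analogue of $T$ in dimension $d-1$. It is independent of the error terms, which depend only on $x_1$ and $y_1$.

The value $h(e^{-\ell})$ is the probability that an independent $T$ exceeds this quantity. For bounded $\beta$, this probability is $P(N(0,2)>2\beta)+o(1)$, as claimed. For $\beta\to\infty$ and any fixed $\eta>0$, it is eventually at least $\frac12P(T'<-\beta)\,P(T>(1+\eta)\beta)$. Now apply (11). ∎

The next lemma transfers rearrangement to a sample, although the sample may be far too small to cover the sphere.

**Lemma 5.** *In the setting of Theorem 2, let $\zeta_0=e^{-2\alpha^2}/d$. With probability tending to one, the following holds for all $\zeta\in[\zeta_0,1]$ and $p\in[\zeta_0/k,1]$. If $S\subseteq\mathbf X$ and $\mu(S)\ge p$, then the average of $F$ over $S\times S$ is at least $h(\zeta p)-11\zeta$.*

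*Proof.* For a probability measure $\nu$ on the sphere, let $f_\nu(x)=\int F_\sigma(\|x-y\|^2)\,\nu(dy)$. This is the probability that $\langle x,y\rangle\le t$, where $y\sim\nu$ and $t$ is an independent copy of $T/\sqrt d$. For each $x$, that event is a halfspace in the variables $(y,t)$. By the first inequality in (9), $f_\nu$ is uniformly within $\zeta_0$ of an average $\tilde f$ of $q=\lceil(d/\zeta_0)^3\rceil=k^{o(1)}$ indicators of caps.

Consider the class of all sets $\{\tilde f<r\}$, where $\tilde f$ is any such average and $r$ is real. It cuts at most $(q+2)(N+1)^{q(d+1)}$ subsets from $N$ points, so its VC dimension is $k^{o(1)}$. By (9), with probability tending to one, every set $B$ in the class satisfies

$$\mu(B)\le2\sigma(B)+\zeta_0^2/k.$$

Assume this event and (10).

Given $\nu$, choose $r\in[0,1]$ with $\sigma(\tilde f<r)\le\zeta p\le\sigma(\tilde f\le r)$, and choose $B\subseteq\{\tilde f\le r\}$ of measure $\zeta p$. At most a fraction $3\zeta$ of $S$ has $\tilde f<r$. The average of $\tilde f$ on $S$ is therefore at least $r-3\zeta$, and

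$$\operatorname{avg}_Sf_\nu\ge\operatorname{avg}_Bf_\nu-5\zeta.$$

Apply this first with $\nu$ uniform on $S$, obtaining $B$. Apply it again with $\nu$ uniform on $B$, obtaining $B'$. By symmetry of the distance and rearrangement,

$$\operatorname{avg}_{S\times S}F_\sigma\ge\operatorname{avg}_{B\times S}F_\sigma-5\zeta\ge\operatorname{avg}_{B\times B'}F_\sigma-10\zeta\ge h(\zeta p)-10\zeta.$$

Finally, $|F-F_\sigma|\le\zeta$ by (10). ∎

*Proof of Theorem 2.* **Lower bound.** Assume (10) and the conclusion of Lemma 5. Take any sequence of partitions $\mathcal C$ with between 2 and $k$ clusters. We may pass to subsequences freely.

Put $\zeta=\max\{\zeta_0,W/d\}$ and $\ell=\ln(1/(\zeta^2W))$. Then

$$\ell\le(1+o(1))L\qquad\text{and}\qquad\ell\le3\ln(1/W)+2\ln d.\tag{12}$$

Clusters of mass less than $p=\zeta W$ contribute at most $\zeta W$ to $W$. Applying Lemma 5 to the other clusters and using (1), we obtain

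$$(1-W)\operatorname{err}(\mathcal C)\ge h(e^{-\ell})-12\zeta-W/2.\tag{13}$$

We distinguish three cases.

*Case $W\to0$.* If $\ell=O(\sqrt d)$, then Lemma 4 and (13) give $\operatorname{err}(\mathcal C)\ge\frac12\operatorname{erfc}(\ell/\sqrt d)-o(1)$. By (12), this implies both required lower bounds. If $\ell\gg\sqrt d$, then $\alpha\to\infty$ and

$$\ln\big(1/h(e^{-\ell})\big)\le(1+o(1))\,\ell^2/d.$$

By (12), the right side is at most $(1+o(1))\alpha^2$ and is also $o(\ln(1/W))$. Thus $h(e^{-\ell})\gg\zeta+W$, and (13) gives $\operatorname{err}(\mathcal C)\ge e^{-(1+o(1))\alpha^2}$.

*Case $W\to W_\infty\in(0,1)$.* Here $\ell=O(\ln d)$, so $h(e^{-\ell})\to\frac12$. Then (13) gives $\operatorname{err}(\mathcal C)\ge\frac12-o(1)$.

*Case $W\to1$.* One cluster has mass $1-o(1)$. It contains all but a vanishing fraction of the within-cluster pairs, and one endpoint of all but a vanishing fraction of the between-cluster pairs. By (10), the squared distances from any object to this cluster have distribution function $F_\sigma+o(1)$, uniformly. The same then holds for both kinds of pairs, so $\operatorname{err}(\mathcal C)\to\frac12$.

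This proves the lower bounds. The last two cases also show that

$$\liminf W>0\quad\Longrightarrow\quad\operatorname{err}(\mathcal C)\ge\tfrac12-o(1).\tag{14}$$

**Upper bound.** For $\alpha\to\infty$, use Theorem 1(a). For bounded $\alpha$, let $p=d^2/k$. Take the filter with $\tau=\sigma/p$ in which $a(\cdot,u)$ indicates the cap of measure $p$ around $u$. Its kernel satisfies $\mathbb EK\ge p$, by Jensen's inequality.

As a function of the sample, $\mathbb E[KF_\sigma]$ has mean $(1-1/n)\,p\,h(p)$. By rotation invariance, the terms for distinct unordered pairs are uncorrelated, so its variance is $O(p/n^2)=o(p^2)$. Lemma 1 with $\theta=1/d$, together with (10), gives $\mathcal E(\mathbf X,k)\le h(p)+o_P(1)$. Lemma 4 completes the proof. ∎

### 4.2 Low Dimension and the Worst Case

When $\ln k\gg d$, the worst-case exponent is already attained on a line, by data whose density varies over many scales.

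**Theorem 3.** *As $k\to\infty$, $\mathcal E^*(1,k)\ge k^{-1/2-o(1)}$.*

**Corollary 1.** *As $k\to\infty$, $\mathcal E^*(d,k)\to0$ if and only if $\ln k/\sqrt d\to\infty$. In that case,*

$$\ln\frac1{\mathcal E^*(d,k)}=\begin{cases}(1+o(1))\,\ln^2k/d&\text{if }\ln k\ll d,\\[2pt]\Theta(\ln k)&\text{if }\ln k=\Theta(d),\\[2pt](\tfrac12+o(1))\ln k&\text{if }\ln k\gg d.\end{cases}$$

*Proof of Theorem 3.* Fix $0<\eta<1/4$, and let $\nu$ be the law on $[0,1]$ with distribution function $x^\eta$. Constants in this proof depend only on $\eta$. For a measurable partition of $[0,1]$ into at most $k$ parts with $W<1$, define $W$, $\operatorname{err}$ and $s=W(1-W)\operatorname{err}$ using $\nu$. We show that $\operatorname{err}\ge ck^{-1/2-2\eta}$ for large $k$.

The function $H(r)=(\nu\otimes\nu)\{|x-y|\le r\}$ satisfies, for $0<r\le1$,

$$r^{2\eta}\le H(r)\le2r^{2\eta}+2\eta^2r\int_r^\infty x^{2\eta-2}dx\le3r^{2\eta}.$$

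Suppose first that $W\ge1-c_0$, for a small constant $c_0$. The largest cluster $C_1$ has mass at least $1-c_0$. The density of $\nu$ is at least $\eta$, so every point has mass at least $\eta/4-c_0$ of $C_1$ within distance $1/4$. Since $1-W\le2(1-\nu(C_1))$, a constant fraction of the between-cluster pairs have distance at most $1/4$. Within-cluster pairs at a greater distance have mass at least $1-H(1/4)-c_0$. Hence $\operatorname{err}\ge c$.

Now suppose that $W<1-c_0$, and choose $r$ with $H(r)=W$. Then $r$ is bounded away from 1. For a small constant $\kappa$, the intervals

$$[0,\kappa r],\qquad[\tfrac12r,(\tfrac12+\kappa)r],\qquad[(1+2\kappa)r,(1+3\kappa)r]$$

lie in $[0,1]$, and each has mass at least $cr^\eta\ge c'\sqrt W$. The relation $|x-y|\le r$ fails to be transitive on every triple with one point in each interval. The partition must therefore disagree with this relation on a pair of each such triple, and so on a set of pairs of mass at least $cW$.

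Both relations have mass $W$, so the two types of disagreement have equal mass. Every within-cluster pair at distance greater than $r$ is discordant with every between-cluster pair at distance at most $r$. Thus $s\ge cW^2$ and $\operatorname{err}\ge cW$. This suffices if $W\ge k^{-1/2}$.

Finally, let $W<k^{-1/2}$. Within-cluster pairs inside $[\frac12,1]$ have mass at least $c/k$, and the density on this interval is bounded. For a small constant $c_1$, within-cluster pairs at distance greater than $c_1/k$ therefore still have mass at least $c'/k$. Between-cluster pairs at distance at most $c_1/k$ have mass at least $(c_1/k)^{2\eta}-W\ge ck^{-2\eta}$. Hence $\operatorname{err}\ge s/W\ge ck^{-1/2-2\eta}$.

To obtain a finite dataset, take $x_i=(i/n)^{1/\eta}$ for $1\le i\le n$. Any partition of these points induces one of $(0,1]$ through the intervals $(x_{i-1},x_i]$, with $x_0=0$. Rounding to the $x_i$ changes each distance by $O(1/n)$. A within-cluster pair falls in a single interval with probability at most $k/n$. Moreover, the law of its distance is at most $k$ times the atomless law with distribution function $H$. For fixed $k$, the two values of $\operatorname{err}$ thus differ by $o(1)$ as $n\to\infty$, uniformly over partitions. Since $\eta$ is arbitrary, the theorem follows. ∎

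*Proof of Corollary 1.* The first line of the display follows from Theorems 1(a) and 2. The other two follow from Theorems 1(b) and 3, using $\mathcal E^*(d,k)\ge\mathcal E^*(1,k)$ and, for the last line, $\cosh z\ge e^z/2$. If $\alpha\le M$ along a subsequence, apply Theorem 2 with $\lceil e^{M\sqrt d}\rceil\ge k$ clusters. It gives $\mathcal E^*(d,k)\ge\frac12\operatorname{erfc}(M)-o(1)$. ∎

### 4.3 Agreement with External Evaluation

Jaskowiak et al. (2022) assessed AUCC through its agreement with the Adjusted Rand Index (ARI) of Hubert and Arabie (1985). We determine this agreement for the AUCC-optimal partition in a two-cluster model.

The data lie in $\mathbb R^{d+1}$. There are $n/2$ objects of the form $(\Delta/2,\sqrt d\,\xi)$ and $n/2$ of the form $(-\Delta/2,\sqrt d\,\xi)$, with all vectors $\xi\sim\sigma$ independent. Each noise coordinate has variance one. The two halves form the ground truth, and the first coordinate separates them perfectly.

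**Theorem 4.** *Let $\sqrt d\ll\ln k\ll d$, $n\ge k^{1+b}$ and $\Delta^2=4\rho\ln k$, with $b,\rho>0$ fixed. Let $\mathcal C$ maximize AUCC among partitions with between 2 and $k$ clusters. The following limits hold in probability.*

1. *If $\rho>1$, the ARI between $\mathcal C$ and the ground truth tends to 1.*
2. *If $\rho<1$, the largest cluster of $\mathcal C$ has $o(n)$ objects, and the ARI tends to 0.*

*Proof.* Assume that the vectors $\xi$ of each half satisfy (10) and the conclusions of Lemma 5 and Theorem 2. Put $\beta=\rho\alpha$, and give each pair the score $\sqrt d\,\langle\xi,\xi'\rangle$. A pair across the halves is closer than a pair inside a half exactly when its score is larger by more than $2\beta$. By (10) and (11), the ground truth has error at most $e^{-\beta^2}+O(k^{-1/2})$. Together with Theorem 1(a), this gives

$$\operatorname{err}(\mathcal C)\le\exp\big(-(1-o(1))\max\{1,\rho^2\}\,\alpha^2\big).\tag{15}$$

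Let $W_j$ and $s_j$ be the quantities in (1) for the restriction of $\mathcal C$ to half $j$, labeled so that $W_1\ge W_2$. Then $W\le W_1\le4W$ and $s(\mathcal C)\ge(s_1+s_2)/16$. Along a subsequence, one of the following two cases holds.

*Case $W\to0$.* Theorem 2, applied to the first half, gives

$$\operatorname{err}(\mathcal C)\ge\frac{s_1}{16W}\ge e^{-(1+o(1))\alpha^2}.$$

By (15), this case is impossible for $\rho>1$. When it holds, all clusters have $o(n)$ objects. The partition then joins a vanishing fraction of the pairs, while the ground truth joins about half of them, so the ARI tends to 0.

*Case $\liminf W>0$.* By (15), $s(\mathcal C)=o(1-W)$. Applying (14) to the first half gives $1-W_1=o(1-W)$.

We cannot have $W_2\to0$ along a subsequence. Otherwise almost all pairs of the first half would be within-cluster pairs, and almost all pairs of the second would be between-cluster pairs. Their distance distributions agree up to $o(1)$ by (10), so $s(\mathcal C)$ would be bounded away from zero. Thus (14) applies to the second half as well, and $1-W_2=o(1-W)$.

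Each half therefore has all but a fraction $o(1-W)$ of its objects in one cluster. These two clusters differ, since otherwise $1-W=o(1-W)$. Hence $\mathcal C$ agrees with the ground truth outside $o(n)$ objects, and the ARI tends to 1.

It remains to exclude this case for $\rho<1$. Consider the pairs inside a half with score below $-\beta$, and the pairs across the halves with score above $\beta$. By (10), each object belongs to $(1+o(1))\frac n2P(T>\beta)$ pairs of each type. Deleting the $o(n)$ exceptional objects thus removes a vanishing fraction of each type. Every remaining pair of the first type is discordant with every remaining pair of the second. By (11),

$$\operatorname{err}(\mathcal C)\ge c\,P(T>\beta)^2=e^{-(1+o(1))\rho^2\alpha^2}.$$

For $\rho<1$, this contradicts (15). ∎

With $k=\lceil\sqrt n\,\rceil$, the threshold is $\Delta^2=2\ln n$. Under this protocol, the separation that AUCC requires grows as more data are collected.

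## 5 Conclusions

The value 0.5 describes random partitions. For selected partitions, the relevant baseline depends on $\ln k/\sqrt d$. We determined it for spherical noise and proved that, on the exponential scale, every Euclidean dataset does at least as well. Once $\ln k\gg\sqrt d$, the existence of a partition with AUCC or Gamma close to 1 is by itself no evidence of cluster structure. In a two-cluster model, the same baseline determines exactly when AUCC prefers the ground truth.

These results concern the best partition with at most $k$ clusters. A particular algorithm, such as k-means, may score less. Two quantitative questions also remain open. We have not found the constant in the exponent when $\ln k$ is proportional to $d$. And when $\alpha$ tends to a positive constant, our bounds give

$$\tfrac12\operatorname{erfc}(\alpha)-o(1)\le\mathcal E^*(d,k)\le\tfrac12e^{-\alpha^2}+o(1),$$

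which does not decide whether spherical noise is exactly the worst case in this window.

## References

Andoni, A., P. Indyk, H. L. Nguyen, and I. Razenshteyn (2014). Beyond locality-sensitive hashing. In *Proc. SODA*.

Andoni, A. and I. Razenshteyn (2015). Optimal data-dependent hashing for approximate near neighbors. In *Proc. STOC*. arXiv:1501.01062.

Baernstein, A. and B. A. Taylor (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Mathematical Journal* 43, 245–268.

Baker, F. B. and L. J. Hubert (1975). Measuring the power of hierarchical cluster analysis. *Journal of the American Statistical Association* 70, 31–38.

Barak, B., P. K. Kothari, and D. Steurer (2017). Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. STOC*. arXiv:1701.06321.

Becker, A., L. Ducas, N. Gama, and T. Laarhoven (2016). New directions in nearest neighbor searching with applications to lattice sieving. In *Proc. SODA*.

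Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Gagolewski, M., M. Bartoszuk, and A. Cena (2021). Are cluster validity measures (in)valid? *Information Sciences* 581, 620–636.

Hennig, C. (2017). Cluster validation by measurement of clustering characteristics relevant to the user. arXiv:1703.09282.

Hubert, L. and P. Arabie (1985). Comparing partitions. *Journal of Classification* 2, 193–218.

Jaskowiak, P. A., I. G. Costa, and R. J. G. B. Campello (2022). The area under the ROC curve as a measure of clustering quality. *Data Mining and Knowledge Discovery* 36, 1219–1245. arXiv:2009.02400.

Karger, D., R. Motwani, and M. Sudan (1998). Approximate graph coloring by semidefinite programming. *Journal of the ACM* 45, 246–265.

Kleinberg, J. and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49, 616–639.

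Lovett, S. (2016). Communication is bounded by root of rank. *Journal of the ACM* 63(1).

Milligan, G. W. (1981). A Monte Carlo study of thirty internal criterion measures for cluster analysis. *Psychometrika* 46, 187–199.

Shapiro, J. H. (1999). Bounds on the area under the ROC curve. *Journal of the Optical Society of America A* 16, 53–57.

Tibshirani, R., G. Walther, and T. Hastie (2001). Estimating the number of clusters in a data set via the gap statistic. *Journal of the Royal Statistical Society B* 63, 411–423.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20, 397–399.

Yerbury, L. W., R. J. G. B. Campello, G. C. Livingston Jr, M. Goldsworthy, and L. O'Neil (2024). On the use of relative validity indices for comparing clustering approaches. arXiv:2404.10351.
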